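# An Approximation Scheme for Traveling Salesman Tours in Metric MDPs with Bounded, Recoverable Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent in a Markov Decision Process (MDP) must visit a set of targets and return to its start at least expected cost. We give an approximation scheme for this problem when the $n$ states lie in a polynomially bounded grid of fixed dimension. We assume that an action costs at least 1 and at least the expected distance moved, that its outcome has bounded variance, and that any state can be reached from any other at expected cost at most a constant times their distance. For every fixed $\epsilon>0$, the algorithm returns a polynomial-size policy within a factor $1+\epsilon$ of the best fully adaptive policy. It runs in time $\exp(\exp(O((\log\log n)^3)))$ times a polynomial in the input length. This is slightly more than quasi-polynomial, and is $2^{n^{o(1)}}$.

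The proof has two parts. An entropy argument shows that the coarse route can be fixed in advance, leaving adaptivity only within boxes of constant size. A rescheduling argument then finds such a route by divide and conquer, although its cost depends on both the direction and the order of the visits to each box.

## 1 Introduction

Inspection, coverage and delivery tasks ask a robot with unreliable motion to visit many places. Reaching one goal in an MDP is a linear program. With many goals, the state must record which ones remain, and its size becomes exponential. The problem is NP-hard even for deterministic motion in the plane [5].

The manuscript [1] proposed solving geometric MDPs with the dissections and portals of Arora's scheme for the Euclidean traveling salesman problem (TSP) [2]. Its aim was a divide and conquer method with a global guarantee. It works out a deterministic case and only sketches a stochastic one. We ask whether this approach succeeds where linear programming does not: does the TSP itself still have an approximation scheme when motion is noisy?

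One cannot simply solve a TSP on expected travel costs. Take the states $\{1,\dots,k\}\times\{0,1\}$, all of them targets. At unit cost the agent may switch rows, or move one column left or right and land in a random row. Every tour on expected travel costs has length at least $3k-2$. An adaptive agent pays $2.5k+O(1)$ by walking to the far end and collecting what it missed on the way back.

We show that the answer is yes when the noise has bounded variance and can be undone at proportional cost (Theorem 1). The dynamics may vary from state to state and need not be symmetric. One example is a rectangular gridworld with unit costs, in which each commanded move succeeds with probability at least $0.51$ and otherwise slips to a neighbor according to any state-dependent distribution. Following a short geometric tour gives a constant factor in this setting. We know of no earlier approximation scheme for it.

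Arora's patching lemma reorders the pieces of a tour so that it crosses each cell only a few times. That fails here for two reasons. A current can make many parallel crossings worthwhile. Moreover, a later visit to a place can exploit the random outcome of an earlier one, so the order of visits matters. We therefore keep all the crossings and show that their order can be given a short description. We break a small fraction of the dependencies between visits, which splits the tour into independent threads, and then interleave the threads in a regular pattern.

## 2 Metric MDPs and Itineraries

Fix constants $d$ and $K$, and let $\|\cdot\|$ be the maximum norm. The MDP has $n$ states $S\subseteq\{0,\dots,n^K\}^d$, rational transition probabilities and rational costs $c(s,a)$. Let $h(s,t)$ be the least expected cost of reaching $t$ from $s$. It satisfies the triangle inequality and can be computed by linear programming [6]. Writing $s'$ for the random outcome of action $a$ at $s$, we assume:

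- **(A1)** $c(s,a)\ge\max\{1,\ E\|s'-s\|\}$.
- **(A2)** $E\|s'-z(s,a)\|^2\le K^2$ for some point $z(s,a)$.
- **(A3)** $h(s,t)\le K\|s-t\|$ for all states $s,t$.

We are given targets $X\subseteq S$ and a start $s_0\in X$. Let OPT be the least expected cost of a policy, with unrestricted memory, that starts at $s_0$, visits all of $X$ and stops at $s_0$.

**Theorem 1.** *Fix $d$, $K$ and $\epsilon>0$. For MDPs as above satisfying (A1)–(A3), a deterministic algorithm computes a polynomial-size policy that visits all of $X$ and returns to $s_0$ at expected cost at most $(1+\epsilon)\mathrm{OPT}$. Its running time is $\exp(\exp(O((\log\log n)^3)))$ times a polynomial in the input length.*

This section reduces the problem to a deterministic one. Section 3 analyzes a near-optimal solution of that problem, and Section 4 gives the algorithm. We assume $\epsilon\le1$.

### 2.1 Itineraries

Partition $\mathbb Z^d$ by a shifted grid into *boxes* of constant side $w\ge2$. A *stop* is a pair $(p,q)$ of states in one box.

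For a sequence $u=(p_1,q_1)\cdots(p_k,q_k)$ of stops in a box $B$, let $F_B(u)$ be the least expected cost of the following task. For $i=1,\dots,k$ in turn, the agent is placed at $p_i$, moves anywhere in the MDP, and must finish at $q_i$. By the end it must have visited every target of $B$. This is a stochastic shortest path problem with at most $kn2^{w^d}$ states, so it can be solved in polynomial time. For empty $u$, let $F_B(u)$ be $\infty$ if $B$ has a target and $0$ otherwise. For nonempty $u$, touring the whole box during the first stop gives

$$\sum_i h(p_i,q_i)\ \le\ F_B(u)\ \le\ \sum_i h(p_i,q_i)+Kw^{d+1}.\tag{1}$$

An *itinerary* is a sequence of stops $(p_1,q_1),\dots,(p_J,q_J)$. Let $u_B$ be its subsequence in $B$, and put $q_0=p_{J+1}=s_0$. Its cost is

$$\sum_{j=0}^J h(q_j,p_{j+1})+\sum_B F_B(u_B).$$

An itinerary yields a policy of exactly this expected cost. The policy travels optimally between stops, and during the stops in $B$ it follows the policy that attains $F_B(u_B)$.

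**Theorem 2.** *There is a constant $w=w(d,K,\epsilon)$ such that, if (A1)–(A3) hold and $\mathrm{OPT}\ge w$, then some shift of the grid admits an itinerary of cost at most $(1+\epsilon/2)\mathrm{OPT}$.*

*Proof.* Constants in this proof depend only on $d$ and $K$. Let $s_0,\dots,s_T$ be the run of an optimal deterministic policy, with actions $a_t$, and put $z_t=z(s_t,a_t)$. By (A1), both $E[T]$ and the expected length of the run are at most OPT.

A step is a *crossing* if it changes boxes. The crossings divide the run into $J$ stays. By averaging, some shift has $E[J]\le 1+d\,\mathrm{OPT}/w=O(\mathrm{OPT}/w)$. Let $Z$ record the first state, last state and duration of each stay. It determines an itinerary and the times of all crossings.

Encode $Z$ by its durations and the differences between its successive states. An integer vector of norm $x$ takes $O(\log(2+x))=O(\log w+x/w)$ bits. Hence the entropy of $Z$ is $H(Z)=O(\beta\,\mathrm{OPT})$, where $\beta=(\log w)/w$.

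Let $P_t$ be the transition law of $(s_t,a_t)$, and let $P_t^Z$ be the law of $s_{t+1}$ given $Z,s_0,\dots,s_t$. The chain rule for mutual information gives

$$E\sum_{t<T}\mathrm{KL}(P_t^Z\,\|\,P_t)\le H(Z).$$

Introduce $Y_t$ so that, given $Z$ and the past, $(Y_t,s_{t+1})$ is a maximal coupling of $P_t$ and $P_t^Z$. By the Pinsker and Cauchy–Schwarz inequalities, the expected number of $t$ with $Y_t\ne s_{t+1}$ is $O(\beta^{1/2}\mathrm{OPT})$. Given only $s_0,\dots,s_t$, both variables have law $P_t$, so $E\sum_{t<T}\|Y_t-s_{t+1}\|^2\le4K^2\mathrm{OPT}$. A second use of Cauchy–Schwarz gives

$$E\sum_{t<T}\|Y_t-s_{t+1}\|=O(\beta^{1/4}\mathrm{OPT}).\tag{2}$$

Fix a value of $Z$ and a box $B$. An agent can perform the task defining $F_B(u_B)$ by simulating the run conditioned on $Z$, and physically executing only the steps inside $B$. At such a step it takes $a_t$ and calls the real outcome $Y_t$. It then samples $s_{t+1}$ from the coupling and travels there. It visits every state of $B$ that the simulated run visits, so

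$$F_B(u_B)\le E\Big[\sum_{t:\ s_t,s_{t+1}\in B}\big(c(s_t,a_t)+K\|Y_t-s_{t+1}\|\big)\ \Big|\ Z\Big].$$

For a crossing, taking $a_t$ and then correcting gives

$$h(s_t,s_{t+1})\le c(s_t,a_t)+K\big(K+\|s_{t+1}-z_t\|\big).$$

By (A2) and Cauchy–Schwarz, these corrections have expected total $O(\mathrm{OPT}/\sqrt w)$. Together with (2), the itinerary of $Z$ has expected cost $(1+O(\beta^{1/4}))\mathrm{OPT}$. Take $w$ large and choose the best value of $Z$. □

If $|X|<w$, we solve the problem exactly on $n2^{|X|}$ states. Otherwise $\mathrm{OPT}\ge w$, and we fix an itinerary from Theorem 2 as the *reference*. Deleting stops in boxes without targets does not increase its cost, and neither does merging consecutive stops in one box. We assume this has been done.

Identify boxes with points of $\mathbb Z^d$. Join consecutive stops by straight lattice paths whose steps have norm 1. The result is a path of $\ell=O(\mathrm{OPT})=n^{O(1)}$ points, some of which are stops.

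### 2.2 Randomized Dissections and Portals

Let $l$ be the least power of two such that the target boxes fit in a cube of side $l$. Enclose that cube in a cube of side $2l=2^L\le4\ell$, with a uniformly random offset in $\{0,\dots,l-1\}^d$. Halve it recursively into *cells*, and ignore cells without targets. A cell $C$ of level $i$ has side $D_C=2^i$, so boxes have level 0. Two points at distance $x$ are separated at level $i$ with probability at most $dx/2^i$.

Let $m=\Theta(\log n)$ be a power of two with $m\ge L$ and $2^m\ge\ell$. A parameter $\delta=\Theta(1/m)$ is fixed in Section 3.2. The *portals* of $C$ are a maximal set of its states at pairwise distance more than $\delta D_C$. At the root we include $s_0$. Each cell has polylogarithmically many portals, and every state of a box is a portal of that box.

A *letter* of $C$ is an ordered pair of its portals, and a *word* is a sequence of letters. A *route* for the letter $(x,y)$ is a sequence $(x_1,y_1)\cdots(x_k,y_k)$ of letters of children of $C$. Its cost is

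$$h(x,x_1)+h(y_1,x_2)+\dots+h(y_k,y),$$

or $h(x,y)$ if it is empty.

A *refinement* of a word chooses a route for each position. Concatenating the routes and keeping the letters of one child gives a word for that child. Start with the word $(s_0,s_0)$ at the root and refine down to the boxes. By the triangle inequality, this gives an itinerary whose cost is at most the total cost of the routes plus $\sum_BF_B(u_B)$.

## 3 Knots and Threads

This section concerns the reference and is used only in the analysis. Let $\eta\le1/4$ be a small constant. Hidden constants in bounds on cost and on numbers of dead stops depend on $d,K,w$, but not on $\eta$.

We will declare some stops *dead*; the others are *live*. A dead stop is still made, but we give up control of its place in the order. By (1), losing the order within a box costs $O(1)$, so we can afford $O(\eta\ell)$ dead stops.

### 3.1 Knots

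For a lattice path $U$, let $|U|$ be its number of points, counted with multiplicity, and let $\mathrm{side}(U)$ be one plus its diameter. A path is *$\lambda$-thin* if every subpath $U$ has $|U|\le\lambda\,\mathrm{side}(U)$. The *density* of a lattice cube is the number of path points in it divided by its side.

**Lemma 1.** *In a $\lambda$-thin path, at most an $\eta$ fraction of the points lie in a cube of density greater than $(12\lambda)^{\lceil4\lambda\ln(1/\eta)\rceil}$.*

*Proof.* Let $E_x$ be the set of indices whose points lie in a cube of density greater than $x$. It suffices to prove, for $x\ge4\lambda$, that

$$|E_x|\le\Big(1-\frac1{4\lambda}\Big)|E_{x/(12\lambda)}|.$$

Call a subpath $U$ *full* if at most $|U|/(2\lambda)$ of its indices lie outside $E_x$. Some coordinate takes at least $|U|/\lambda$ values on $U$. If $U$ is full, at least $|U|/(2\lambda)$ of these values occur at indices of $E_x$. Project the corresponding dense cubes onto that coordinate. Some pairwise disjoint projections have total length at least $|U|/(4\lambda)$, and their cubes contain more than $x|U|/(4\lambda)$ path points. In particular, $U$ is not the whole path.

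Let $U^+$ be $U$ with one adjacent index added. If one of the selected cubes has side at least $|U|$, tripling it gives a cube that contains $U^+$ and has density greater than $x/3$. Otherwise one cube of side $3|U|$ contains $U^+$ and all the selected cubes. In both cases $U^+\subseteq E_{x/(12\lambda)}$.

Every index of $E_x$ lies in a maximal full subpath $U$, and then $U^+$ is not full. Choose a subfamily of these $U^+$ that has the same union and covers each index at most twice. At least a $1/(4\lambda)$ fraction of the union lies outside $E_x$, which proves the inequality. □

A *knot* will be a set of consecutive stops. Its *home* is the smallest cell of positive level that contains it. The *owner* of a stop is the smallest knot containing it. Stops in no knot have a special owner $\top$, whose home we regard as lying above the root.

**Lemma 2.** *There is a constant $N=N(\eta)$ such that, for each offset, we can choose a laminar family of knots and a set of dead stops with these properties.*

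1. *Each stop lies in at most $m$ knots, and each knot owns a stop.*
2. *The sides of the homes of all knots sum to at most $2\eta\ell$.*
3. *Each owner has at most $ND_C$ live stops in any cell $C$.*
4. *The expected number of dead stops is $O(\eta\ell)$.*

*Proof.* Put $\Lambda=\eta^{-2}+3$. Process the dyadic intervals of path indices from the bottom up, keeping a $(\Lambda+3)$-thin residual path for each.

To process an interval, concatenate the residual paths of its halves. Among the subpaths $U$ that cross the junction, maximize $|U|-\Lambda\,\mathrm{side}(U)$. If the maximum is not positive, keep the concatenation. Otherwise cut out $U$. Replace it by dummy points along three straight segments, which run from its first point through two opposite corners of its bounding box to its last point.

The result is again $(\Lambda+3)$-thin. Indeed, consider a subpath $Y$ that meets the replacement. At most $3\,\mathrm{side}(Y)$ of its points lie in the replacement. Adding its other points to $U$ increases $\mathrm{side}(U)$ by at most $\mathrm{side}(Y)$, so by maximality they number at most $\Lambda\,\mathrm{side}(Y)$.

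Each cut shortens the path by at least $(\Lambda-3)\,\mathrm{side}(U)$. Hence $\sum_U\mathrm{side}(U)\le\eta^2\ell$. The cut paths and the final residual path have at most $2\ell$ points in total, and each is $2(\Lambda+3)$-thin. Apply Lemma 1 to each of them, let $N$ be its threshold, and declare the exceptional stops dead.

For each cut path $U$ that contains a stop, form a knot from all reference stops between the first and last stops of $U$, inclusive. Earlier knots contain no surviving stops. So the family is laminar, and this knot owns exactly the stops of $U$. There is at most one knot per dyadic interval, which gives property 1. A cut never changes the bounding box of the path between two surviving stops, so the whole knot lies in the bounding box of $U$.

Let $i$ be least with $2^i\ge\mathrm{side}(U)/\eta$. If $i<L$ and level $i$ splits that bounding box, declare the stops of $U$ dead and remove its knot from the family. This has probability at most $d\eta$. Every remaining knot has a home of side at most $2\,\mathrm{side}(U)/\eta$, and live stops keep their owners. Properties 2–4 follow. □

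### 3.2 Passes

We divide the stops in a cell $C$ into *passes*. Two consecutive stops of the reference belong to the same pass if both lie in $C$, and no knot with home strictly containing $C$ contains just one of them. The root has one pass, and the passes of a box are single stops. A knot with home contained in $C$ lies within one pass of $C$.

The *letter* of a pass consists of the portals nearest to its first and last states. Its *owner* is the smallest knot that contains it and has home strictly containing $C$, or $\top$ if there is none. Its *type* is its letter together with the level of its owner's home. Let $\tau=\mathrm{polylog}(n)$ bound the number of types in a cell.

For $C$ of positive level, a *child pass* is a pass of a child of $C$. Let $n_C$ be the number of child passes, and put $\kappa=\sum_Cn_CD_C$. Apart from the first, each pass at level $i$ begins after a crossing of the level-$i$ grid, or at a boundary of a knot whose home has higher level. By Lemma 2,

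$$E[\kappa]=O(m\ell).\tag{3}$$

The *full route* of a pass lists the letters of the child passes inside it, in order. Each journey between consecutive stops appears in exactly one full route, with its endpoints moved to portals. By (A3), all full routes together cost at most

$$\sum_jh(q_j,p_{j+1})+O(\delta\kappa).\tag{4}$$

The *objects at $C$* are the passes of $C$ and the knots with home contained in $C$. The *own stops* of a knot are those it owns. The own stops of a pass of $C$ are those that lie in no knot with home contained in $C$; they all have the same owner as the pass. An object is *live* if it has a live own stop. To *kill* it is to declare its own stops dead, which kills at most $ND_C$ stops.

Assign each child pass to the smallest knot with home $C$ that contains it, or else to the pass of $C$ that contains it. The child passes assigned to an object form its *main route*, and their own stops partition its own stops. Cutting a knot with home $C$ out of a full route, and splicing it in anywhere among the routes of $C$, adds $O(D_C)$ to the cost. By Lemma 2, doing this once for every knot costs $O(\eta\ell)$.

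Set $\delta=\eta/(Nm)$. A round of killing is *cheap for $C$* if it kills $O(\delta n_C)\cdot ND_C$ stops in expectation. By (3), a bounded number of cheap rounds per cell kills $O(\eta\ell)$ stops in expectation.

Our first round applies whenever one owner has more than $1/\delta$ passes of one cell: kill those passes. By property 3 of Lemma 2, this is cheap for the parent cell. Afterwards,

$$\text{each owner has at most }1/\delta\text{ live passes of any cell.}\tag{5}$$

### 3.3 Threads

Index the stops consecutively within $[0,2^m)$. A dyadic interval of $2^a$ indices has *height* $a$. Put $q=\eta/(1+\log_2m)$. Select each dyadic subinterval of the set of heights $\{1,\dots,m\}$ independently with probability $q$. A height is *free* if a selected subinterval contains it. Each height is free with probability at most $\eta$.

Write $t\prec t'$ if $t<t'$ and the smallest dyadic interval containing both has a height that is not free. This is a partial order, and it induces a partial order on disjoint dyadic intervals. Considering successive stops in each box shows that, in expectation, at most $\eta\ell$ boxes have stops that fail to form a $\prec$-chain.

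For a dyadic interval $T$ of height $a$, let $b\ge a$ be largest such that all of $a+1,\dots,b$ are free. Let $T^*$ be the dyadic interval of height $b$ containing $T$. Since $T^*$ does not extend past a height that is not free,

$$T\prec T'\ \Longrightarrow\ T^*\prec T'^*.\tag{6}$$

Let $\nu_C(T)$ count the child passes of $C$ that start in $T$. A parameter $W=\mathrm{polylog}(n)$, depending only on $m,\delta,\tau$, is fixed in Section 4.1. Put

$$V=m^3W/\delta,\qquad Q=V^{1+\ln(1/\delta)/q}=\exp(O((\log\log n)^3)).$$

Call $T$ *light at $C$* if $\nu_A(T)\le\nu_A(T^*)/W$ for every cell $A\supseteq C$. A *thread of $C$* is a maximal light interval $T$ that also satisfies $\nu_C(T^*)\ge n_C/Q$. Its *class* is $T^*$. A *gap* is a maximal dyadic interval disjoint from all threads. Lightness at a cell implies lightness at its parent. So a thread of $C$ that meets a thread of its parent is contained in it.

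**Lemma 3.** *Suppose $n_C>Q$. Then $C$ has at most $(m+1)Q$ classes and $O(m^4WQ)$ threads and gaps. The expected number of child passes that start in a gap is $O(\delta n_C)$.*

*Proof.* There are at most $Q$ classes of each height. A thread of class $G$ is a proper subinterval of $G$, and its parent interval $T'$ satisfies $\nu_A(T')>\nu_A(G)/W$ for some $A\supseteq C$. For each $A$ and each height there are at most $W$ such $T'$. So a class has at most $2m^2W$ threads. There are at most $m$ gaps per thread, or one gap if there is no thread.

Let $t$ be the start of a uniformly random child pass, and let $T_a\ni t$ be the dyadic interval of height $a$. Exclude two events, neither of which depends on the free heights.

- For some $a$, $\nu_C(T_{a-1})\le\nu_C(T_a)/V$. This has probability at most $m/V\le\delta$.
- For some $a<b$ and $A\supseteq C$, we have $\nu_C(T_a)\le\nu_C(T_b)/V$ but $\nu_A(T_a)>\nu_A(T_b)/W$. Given $a$, $A$ and $T_b$, at most $W$ intervals $T_a$ qualify. So this has probability at most $m^3W/V=\delta$.

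Give height $a$ the weight $\log(\nu_C(T_a)/\nu_C(T_{a-1}))$ if $\nu_C(T_a)\ge n_C/Q$, and weight zero otherwise. Each weight is less than $\log V$. Since $\nu_C(T_0)=1<n_C/Q$, their sum exceeds $\log Q$.

Suppose $k$ dyadic intervals of heights have weight at least $\log V$. They form a rooted subtree, whose $k+1$ outside children partition the heights. Hence $(k+1)\log V>\log Q$, so $k>\ln(1/\delta)/q$. With probability at least $1-\delta$, one of these intervals, say $\{a+1,\dots,b\}$, is selected.

In that case $T_a^*\supseteq T_b$, so $\nu_C(T_a)\le\nu_C(T_a^*)/V$ and $\nu_C(T_a^*)\ge n_C/Q$. The second exclusion makes $T_a$ light. The maximal light interval $T\supseteq T_a$ has $T^*\supseteq T_a^*$, so it is a thread containing $t$. □

### 3.4 Sparse and Dense Cells

Put $Q_1=m^5WQ/\delta$ and $\theta=Q_1\delta^{-2j}$, where $j$ is uniform in $\{1,\dots,\lceil1/\eta\rceil\}$. Classify the cells of positive level from the top down, treating the root as having a sparse parent.

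- A cell with a sparse parent is *dense* if $n_C>\theta$.
- A cell with a dense parent is *dense* if $n_C>Q_1$.
- All other cells are *sparse*.

In each dense cell $C$, kill the child passes that start in gaps. Also kill every object at $C$ that is not contained in a single thread or gap. At most $m+1$ objects span any boundary, so by Lemma 3 this is cheap. Afterwards:

**(T)** If $C$ is dense, each live object at $C$ lies in one thread or gap of $C$. Each live child pass, live pass of $C$ and live knot with home $C$ lies in a thread.

Finally, kill all passes of every dense cell that has a sparse parent.

**Lemma 4.** *The last step kills $O(\eta\ell)$ stops in expectation.*

*Proof.* Let $C$ be such a cell. Let $A_0$ be its lowest proper ancestor with $n_{A_0}\le\delta^2\theta$, if there is one. A pass of $C$ whose owner's home contains $A_0$ lies in a child pass of $A_0$ with the same owner. By (5), at most $n_{A_0}/\delta\le\delta n_C$ such passes are live. Also, $\top$ has at most $1/\delta\le\delta n_C$ live passes. Killing all of these is cheap.

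Any other killed stop has an owner whose home $A$ strictly contains $C$. Every cell from $A$ down to the parent of $C$ then has more than $\delta^2\theta\ge Q_1$ child passes. If $A$ were dense, the parent of $C$ would be dense too. So $A$ is sparse, and $\delta^2\theta<n_A\le\theta$. For a given stop this holds for at most one $j$, hence with probability at most $\eta$. □

## 4 The Refinement Procedure

We now construct refinements from the top down, each with a short description. The word handed to a cell $C$ will always have exactly the same multiset of letters as the passes of $C$. Only the order changes.

### 4.1 Invariants and Scheduling

A sparse cell hands each child $C$ a word with the following property.

**(S)** The live passes of $C$ are matched to distinct positions carrying their letters. The inclusion-maximal live objects at $C$ have a linear order that agrees with these positions. If stops $t\prec t'$ lie in different such objects, the object containing $t$ comes first.

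The word $(s_0,s_0)$ satisfies (S) at the root, using the reference order.

A dense cell $A$ instead hands each child $C$ a *marked word*. Some positions are marked with a class of $A$, a type having that position's letter, and a *stamp* in $(0,1]$. The positions with a given class and type form a *stream*. The *discrepancy* of a stream of size $k$ is

$$\sup_{0\le x\le1}\big|\#\{\text{stamps}\le x\}-kx\big|.$$

We require three properties.

**(D1)** The size of each stream equals the number of live passes of $C$ that have its type and lie in threads of its class.

**(D2)** Within a class, stamps are nondecreasing along the word. If $G\prec G'$, all positions of class $G$ precede all positions of class $G'$.

**(D3)** Each nonempty stream of class $G$ has size at least $\sigma\nu_A(G)$ and discrepancy at most $\Delta$.

Here, for a large constant $c_0$,

$$\sigma=\frac{\delta}{m\tau},\quad r=c_0\tau m,\quad \Delta_0=\frac{c_0\tau r^2}{\delta},\quad \Delta=\frac{2m\Delta_0}{\delta\sigma},\quad W=\frac{c_0(\Delta+m)}{\sigma\delta^3}.$$

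To *split evenly* a stream of size $k$ into parts of sizes $k_1,\dots,k_g$, sort all the fractions $i/k_j$ with $1\le i\le k_j$, and give the positions to the parts in that order. Among the first $p$ positions, part $j$ receives $pk_j/k$ up to an error of $g+1$. So if the stream has discrepancy $e$, part $j$ has discrepancy at most

$$ek_j/k+g+1.\tag{7}$$

**Lemma 5.** *Consider at most $2^m$ routes, of total length at most $2^m$, over an alphabet of size $2^{d+1}\tau$. They can be replaced by equally many routes, using at most $r$ distinct ones from the original collection, with the same total count of each symbol and no greater total cost.*

*Proof.* Represent each route by its symbol counts and an extra coordinate equal to 1. If more than $r$ distinct routes are in use, two subsets of them have the same sum, by the pigeonhole principle. Remove their intersection. Shift multiplicity from the costlier subset to the other until some route disappears, and repeat. □

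**Lemma 6.** *Suppose the positions of a word have nondecreasing stamps. For each type $j$ present, suppose they form a stream of size $k_j\ge\sigma\nu$ and discrepancy at most $2\Delta$, where $\sum_jk_j\le2^m$. Consider jobs, each a sequence of at most $\nu/W$ typed requests, with $k_j$ requests of type $j$ in total.*

*After discarding jobs that hold an $O(\delta)$ fraction of the requests, we can assign the remaining requests to distinct positions of their types, in increasing order along each job. The assignment is determined by the word, $\nu$, the jobs and one integer per job.*

*Proof.* If there is any request, then $\nu\ge W$. Divide $(0,1]$ into $M=\lceil\nu/(\delta W)\rceil$ equal windows. We have

$$k_j/M\ \ge\ \sigma\delta W/2\ =\ c_0(\Delta+m)/(2\delta^2).$$

So every window has at least $k_j/M-4\Delta\ge(1-\delta)k_j/M$ positions of type $j$.

Give each job an independent uniform delay $b\in\{0,\dots,\lceil(1+4\delta)M\rceil-1\}$. Send its $i$th request to window $b+i$, and discard the job if it runs past window $M$. A job has length at most $\delta M$, so it is discarded with probability $O(\delta)$.

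The number of type-$j$ requests in a window is a sum of independent indicators, with mean at most $k_j/((1+4\delta)M)$. By the Chernoff bound, it exceeds $(1-\delta)k_j/M$ with probability at most $2^{-3m}$. There are at most $2^m$ pairs of a window and a type. By a union bound and Markov's inequality, some delays give no overflow and discard an $O(\delta)$ fraction of the requests. Within each window, assign positions in a fixed order. □

Suppose we apply Lemma 6 to each class of a cell $A$, with one request per pass of a child. Then killing the passes of the discarded jobs is cheap for $A$. Killing $\sigma\nu_A(G)$ passes for each class $G$ and each type is also cheap, because $\sum_G\nu_A(G)\le(m+1)n_A$.

### 4.2 Refining a Sparse Cell

Let $C$ be sparse. If its parent $A$ is dense, we first establish (S).

For each class $G$ of $A$, apply Lemma 6 with $\nu=\nu_A(G)$. There is one job for each thread of class $G$, and its requests are the live passes of $C$ in that thread, in reference order. Lightness bounds its length by $\nu/W$. Kill the passes of the discarded jobs.

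By (T), each live object at $C$ lies in one thread or gap of $A$. Partially order the maximal live objects: use the reference order within one such interval, and use $\prec$ between different intervals. By Lemma 6, (6) and (D2), the positions of the live passes respect this partial order. A linear order on a subset that respects a partial order extends to a linear extension of the whole. This gives (S).

Given (S), refine the word as follows.

1. Give each matched position the full route of its live pass.
2. For each maximal live object that is a knot with home $C$, cut all its child passes out of the dead pass containing it. Splice them in, in reference order, at the knot's place in the linear order.
3. Match the dead passes to the remaining positions, and give each what remains of its full route.

Every child pass is used once. Each live child pass lies in a maximal live object placed in step 1 or 2. Order the maximal live objects at a child first by the maximal live object at $C$ that contains them, and then by the reference order. This gives (S) for the child.

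Since $n_C\le\theta$, the refinement can be written out in $\theta\cdot\mathrm{polylog}(n)$ bits.

### 4.3 Refining a Dense Cell

Let $C$ be dense. We refine its word in four steps.

**Step 1: Change to the classes of $C$.** If the parent is sparse, then $C$ has no live passes, and we leave every position unmarked.

Otherwise let $A$ be the parent. By (T), a live pass of $C$ lies in a thread $T$ of $A$ and in a thread $T'\subseteq T$ of $C$. Either $T'^*=T^*$, and we say the pass *stays*, or $T'^*\subsetneq T$, and it *moves*. A class of $A$ properly contains a thread of $A$, so it cannot lie inside one. Hence no class of $C$ receives both staying and moving passes.

Split each stream of class $G$ evenly into a staying part and a moving part of the corresponding sizes. Staying positions keep their marks. If the moving part has fewer than $\sigma\nu_A(G)$ positions, kill its passes and unmark it.

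Form a job for each thread $T$ of $A$. List the classes $G'\subsetneq T$ of $C$ in an order extending $\prec$. If $G'$ has $k$ live passes of some type, create $k$ requests of that type with new stamps $1/k,\dots,k/k$. Sort the requests of $G'$ by new stamp, and concatenate these lists over the classes $G'$.

For each class $G$ of $A$, apply Lemma 6 to its moving parts and its jobs, with $\nu=\nu_A(G)$. Mark each assigned position with the class and new stamp of its request. Unmark the other moving positions, and kill the moving passes of the discarded jobs.

Now (D1) holds for the classes of $C$, and stamps are sorted within each class. To check the rest of (D2), suppose $G_1\prec G_2$ both have positions. Choose a live pass in each class. If these passes lie in different threads of $A$, then (6) and the old (D2) order the positions correctly. If they lie in the same thread, then $G_1$ and $G_2$, being disjoint, both lie inside it, and its job orders them correctly.

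**Step 2: Insert the knots.** For each class $G$ with $k>0$ live knots of home $C$, create $k$ new positions with class $G$ and stamps $1/k,\dots,k/k$.

If $G$ already has positions, put each new one next to a position of class $G$, keeping the stamps sorted. Otherwise put them together just after the last position of any class preceding $G$, or at the start if there is none. Both choices preserve (D2), the second by transitivity.

Also append an unmarked position for each dead knot of home $C$. The routes of all these new positions will be spliced into the routes of neighboring original positions.

**Step 3: Choose the routes.** Divide the passes of $C$ and the knots with home $C$ into *bundles* of four kinds:

- the live passes of one class and type;
- the dead passes with one letter;
- the live knots of one class;
- the dead knots.

Each bundle has exactly as many positions as members. Write each member's main route as a sequence of symbols, recording for each child pass its cell, its type and whether it is live. For a knot, the cost of the route counts only the journeys between its child passes.

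Apply Lemma 5 to each bundle. Split its positions evenly among the resulting routes, or arbitrarily if they are unmarked. A child position whose symbol is live inherits the class and stamp of the position that produced it.

All symbol counts are preserved. So each child receives the correct multiset of letters, and (D1) and (D2) hold. The total cost is at most that of the full routes of $C$, plus $O(D_C)$ per knot with home $C$.

**Step 4: Remove small streams.** If a child's stream of class $G$ has fewer than $\sigma\nu_C(G)$ positions, unmark it and kill its passes.

All killing in these four steps is cheap for $C$ or its parent. It remains to bound the discrepancy and the length of the description.

**Lemma 7.** *Every stream handed down by $C$ has discrepancy at most $\Delta$.*

*Proof.* Consider such a stream, with class $G$, home level $b$, size $k$ and discrepancy $e$. Let $\omega$ be the largest ratio of discrepancy to size among the nonempty streams handed to $C$ with class $G$ and home level $b$. Put $\omega=0$ if there are none.

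The stream is a union of copies of at most $(\tau+1)r$ parts from Step 3. By (5), each part is copied at most $1/\delta$ times. Each part comes either from a staying stream with the same $G$ and $b$, or from positions given evenly spaced stamps in Step 1 or 2. By (7), a part of size $k'$ has discrepancy at most $\omega k'+O(r)$. Summing gives

$$e/k\le\omega+\Delta_0/k.$$

Iterate this inequality up the dissection. We obtain $e/k\le\sum_i\Delta_0/k_i$, with at most $m$ terms. Here $k_i$ is the size of a nonempty stream with the same $G$ and $b$, handed down by a cell $A_i\supseteq C$. In particular, $b$ is at least the level of $A_i$, and Step 4 gives $k_i\ge\sigma\nu_{A_i}(G)$.

Each of the $k$ live passes counted by our stream lies in a child pass of $A_i$ with the same owner. At most $\nu_{A_i}(G)+1$ child passes of $A_i$ meet $G$. By (5), $k\le2\nu_{A_i}(G)/\delta$. Therefore $e\le2m\Delta_0/(\delta\sigma)=\Delta$. □

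**Lemma 8.** *The refinement of a dense cell and the marked words of its children can be computed in polynomial time from its incoming marked word and $Q\cdot\mathrm{polylog}(n)$ bits.*

*Proof.* The cell, and its parent if dense, each have $O(mQ)$ classes. We supply these classes and the free heights.

For Step 1, we supply the values $\nu_A(G)$, the sizes of the parts, and the job and type counts of each new class. We also supply the delay of each nonempty job; there are no more such jobs than classes of $C$. Steps 2 and 4 need only counts and a list of streams.

Step 3 has $O(mQ\tau)$ bundles, each with at most $r$ routes and their multiplicities. A route may be long, so we give only its first symbol and the number of times each symbol follows each other symbol. Any Eulerian trail with these data has the same cost and symbol counts. It serves equally well, since all its live symbols inherit the same class and stamp. Every number supplied has $O(m)$ bits. □

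### 4.4 The Algorithm and Its Complexity

A *rule* is either an explicit refinement, as in Section 4.2, or a bit string decoded as in Lemma 8. The rules constructed above have length at most $\rho=\exp(O((\log\log n)^3))$. The algorithm does not know the reference, so it tries all rules.

**Procedure** *Refine*$(C,u)$

Input: a cell $C$ and a word $u$, possibly marked.

1. If $C$ is a box, return $F_C(u)$.
2. For every string of at most $\rho$ bits:
   - (a) Decode it as a rule for $u$. Skip it unless it gives a refinement whose child words have length at most $2^m$.
   - (b) Add the cost of its routes to the values returned by *Refine* on the children.
3. Return the least total, with the corresponding refinements.

We run *Refine* on the root word $(s_0,s_0)$ for every shift of the boxes and every offset of the dissection. We output the policy of the cheapest itinerary found.

*Proof of Theorem 1.* Every finite total yields a valid policy of at most that cost, by Section 2.

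Consider the refinements constructed in Sections 4.2 and 4.3. By (4) and Lemma 2, their routes cost at most

$$\sum_jh(q_j,p_{j+1})+O(\delta\kappa+\eta\ell).$$

Every box receives a permutation of its reference word. By (S), it receives exactly the reference word unless one of the following holds:

- it contains a dead stop;
- its stops do not form a $\prec$-chain;
- its parent is dense.

Take expectations over the offset, the free heights and $\theta$. There are $O(\eta\ell)$ boxes of the first kind, by Lemmas 2 and 4 and the bound on cheap killing. There are at most $\eta\ell$ of the second kind. There are at most $2^d\kappa/Q_1$ of the third kind, which is $O(\eta\ell)$ in expectation by (3). By (1), each such box adds $O(1)$ to the cost.

Some choice therefore has total at most the cost of the reference plus $O(\eta\ell)$. Since $\ell=O(\mathrm{OPT})$, a small enough constant $\eta$ makes this at most $(1+\epsilon)\mathrm{OPT}$. The algorithm tries this offset and these rules, so it does at least as well.

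There are polynomially many shifts and offsets. The recursion has depth $L=O(\log n)$ and branching at most $2^{\rho+d+1}$. Decoding a rule and evaluating $F_B$ take polynomial time. The running time is thus $2^{O(\rho\log n)}$ times a polynomial in the input length. The output consists of an itinerary of polynomial length and polynomial-size policies for its boxes and journeys. □

## 5 Related Work

Nawaz and Ornik [3] study visiting several targets in an MDP in minimum expected time. They give an exact exponential algorithm and a heuristic that is optimal on certain special classes, and they experiment on stochastic gridworlds. Georgakopoulos et al. [4] study a controlled random walk. They determine its cover time on grids up to a constant factor, and prove that choosing optimal moves on general graphs is NP-hard.

Coverage is also a special case of submodular planning. Rohwedder and Zenklusen [7] give LP-based policies for general submodular MDPs, a class that is hard to approximate within any constant factor [8]. Blum et al. [9] approximate the collection of discounted one-time rewards under deterministic motion. The adaptive TSP of [10] and the stochastic $k$-TSP of [11] have random demands or rewards, but their motion is also deterministic.

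Several of our tools are adapted from earlier work. Dissections and portals are Arora's [2], and their use for MDPs was proposed in [1]. The coupling in Theorem 2 follows Marton [12]. Removing dense parts of a tour is in the spirit of Bartal, Gottlieb and Krauthgamer [13], although knots are intervals of time. Lemma 1 is a stopping-time argument of John–Nirenberg type [14]. Breaking dependencies according to the first differing digit comes from Valiant's depth reduction [15]. Lemma 5 is the support argument of Eisenbrand and Shmonin [16], and Lemma 6 uses the random delays of Leighton, Maggs and Rao [17].

## 6 Conclusions

In fixed dimension and under (A1)–(A3), the TSP with stochastic motion has an approximation scheme. A near-optimal policy consists of one fixed itinerary and a separate small controller for each box. Consequently, for fixed $d$ and $K$, the problem is not NP-hard to approximate within any constant factor greater than 1 unless the Exponential Time Hypothesis fails.

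The running time falls short of polynomial and even of quasi-polynomial, and its constants are impractical. The loss beyond quasi-polynomial time comes only from the parameter $Q$ in Lemma 3. We leave open whether that loss can be removed, and whether the theorem extends to unbounded noise or to mazes in which (A3) fails.
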